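# Pathwise Stable Decentralized Algorithms Learn Games No Faster Than One Random Walker

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for decentralized minimax algorithms are usually proved by showing that local updates barely expand distances. It has remained unknown what population risk such algorithms can attain, and how it depends on the network. We answer both questions for smooth convex-concave problems with i.i.d. data. Let $\mathcal N$ be the expected number of distinct samples read by a single walker that follows the mixing weights from its best starting point. On every network, including directed and time-varying ones, the optimal primal-dual population risk of pathwise stable algorithms is $\mathcal N^{-1/2}$, up to a squared logarithm. The lower bound holds for bilinear games and allows nonlinear updates with unlimited local computation. The upper bound holds for the strong risk. It is attained by decentralized stochastic gradient descent ascent (D-SGDA) with learning rates proportional to the walker's escape probabilities. Consequently, pathwise stability rules out a linear speedup in games, although it is compatible with one in convex minimization. We also determine the risk of constant-rate D-SGDA on the standard topologies up to constant factors.

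## 1 Introduction

Adversarial training, AUC maximization and policy evaluation lead to minimax problems, and their data are often held by agents that can talk only to their neighbors. We consider

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y):=\mathbb E_{\xi\sim\mathcal D}[f(x,y;\xi)],\tag{1}$$

where each of $m$ agents stores $n$ independent samples from $\mathcal D$. A learner holding all the data can attain a duality gap of order $(mn)^{-1/2}$.

The basic decentralized method is D-SGDA, which combines local gradient steps with averaging by a mixing matrix $W$. Zhu, Shen, Du and Tao [1] began the study of its stability and generalization. For convex-concave losses, their bound on the weak primal-dual population risk is at best of order $((1-\lambda)n)^{-1/2}$, where $1-\lambda$ is the spectral gap of $W$. This bound shows no gain from collaboration, does not cover the strong risk, and has no matching lower bound. It leaves open how the topology affects the risk, and whether another stable algorithm could do better.

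The answers come from following one walker backwards through the computation. At each step the walker reads the samples used by the agent it is visiting, and then moves to a neighbor chosen according to the mixing weights. Although $m$ agents work in parallel, a pathwise stable algorithm can guarantee only the accuracy allowed by the samples this one walker reads. Table 1 lists the results. Our contributions are:

- *A lower bound for all pathwise stable algorithms.* Even if perturbations may grow by a polynomial factor, the worst-case risk is $\widetilde\Omega(\mathcal N^{-1/2})$. Centralized accuracy therefore takes $\widetilde\Omega(m)$ communication rounds on every graph.
- *A matching algorithm on every network.* D-SGDA with escape-probability learning rates has strong risk $O(\mathcal N^{-1/2})$, however often it reuses its data.
- *The exact effect of topology on D-SGDA.* With a constant learning rate, the risk on the standard topologies is determined by return probabilities. The spectral gap enters our bounds only when the agents' distributions differ.

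**Table 1.** Population risk after $T$ steps. $\Lambda$ bounds the amplification of perturbations (Def. 3). $R$ counts communication rounds, and $H=\frac1m\sum_{r<R}\operatorname{tr}W^r$. "Lazy" means $W(i,i)\ge1/2$.

| Algorithm | Network | Risk | Bound |
|---|---|---|---|
| D-SGDA [1] | symmetric | weak | $O\big(\frac{T^{1/3}}{n}+\frac{1}{(1-\lambda)T^{1/3}}\big)$ |
| any pathwise stable | any | weak | $\Omega\big(\mathcal N^{-1/2}/\log^2(\Lambda mT)\big)$ [Thm. 1] |
| D-SGDA, escape rates | any | strong | $O(\mathcal N^{-1/2})$ [Thm. 2] |
| D-SGDA, best constant rate | lazy, symmetric, transitive | both | $\Theta\big(\min\{T,nR/H\}^{-1/2}\big)$ [Thm. 3] |

## 2 Related Work

**Decentralized minimax problem.** Beznosikov et al. [2] analyze decentralized extragradient with fresh samples. Lower bounds are known for span-restricted methods on similar but adversarially chosen local functions [3]. Dvinskikh et al. [4] prove a linear speedup for unconstrained affine problems with uniformly bounded noise variance, and a lower bound for zero-respecting methods on bounded domains. Our lower bound uses i.i.d. data and restricts neither spans nor supports. For minimization, Vogels et al. [5] and Takezawa et al. [6] give upper bounds in terms of random walks and of the full spectrum of $W$. Token methods [7] pass a single model along a walk. We show that, in games, pathwise stable parallel methods are subject to the sample limit of such a token.

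**Stability and generalization.** Hardt et al. [8] bound the stability of SGD by multiplying the expansion factors of its steps. Richards and Rebeschini [9] and Le Bars et al. [10] run this recursion agent by agent, and our Definition 3 abstracts their argument. Minimax stability is studied in [11, 12], and the analysis of [1] is extended to local steps in [13] and to Markov sampling in [14]. Bassily et al. [15] obtain optimal strong risk centrally by recursive regularization. Attia and Koren [16] show that Nesterov's method is exponentially unstable.

Our proofs use several known ideas. The hard instance is a randomized bilinear chain, in the spirit of [17]. We control adaptivity by information, as in [18], after adding noise only in the analysis, as in [19]. The upper bound adapts Lei's passage from stability to generalization of gradients [20], and uses the last-exit decomposition of a random walk [21].

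## 3 Problem Formulation

### 3.1 Basic Assumptions

**Notations.** We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$, and $P_{\mathcal Z}$ is the projection onto $\mathcal Z$. Put $g(z;\xi)=(\nabla_xf,-\nabla_yf)$ and $g(z)=\mathbb E\,g(z;\xi)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Samples $\xi_\alpha$ are indexed by $\alpha\in[m]\times[n]$. The letters $c,C$ denote positive universal constants.

**Assumption 1.** $\mathcal X$ and $\mathcal Y$ are closed convex subsets of Euclidean unit balls and contain $0$. Each $f(\cdot\,;\xi)$ is differentiable and convex-concave. On $\mathcal Z$, the map $g(\cdot\,;\xi)$ is $1$-Lipschitz and has norm at most $1$.

Other radii and constants reduce to these by rescaling. Convexity-concavity makes $g(\cdot\,;\xi)$ monotone.

### 3.2 Decentralized Stochastic Gradient Descent Ascent (D-SGDA)

A *schedule* specifies, for each step $t\in[T]$, a row-stochastic matrix $W_t$ and the batch $I_{i,t}\subseteq\{i\}\times[n]$ read by agent $i$. It does not depend on the data, and at least one batch is nonempty. A step with $W_t=I$ needs no communication.

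**Definition 1 (Walk sample size).** The *walker* started at $(i,t)$ has $X_t=i$. For $s=t,\dots,1$, it reads $I_{X_s,s}$ and moves to $X_{s-1}\sim W_s(X_s,\cdot)$. We write $\mathbb P_{i,t}$ and $\mathbb E_{i,t}$ for its law and expectation, and set

$$\mathcal N_{i,t}=\mathbb E_{i,t}\Big|\bigcup_{s\le t}I_{X_s,s}\Big|,\qquad \mathcal N=\max_{i,t}\mathcal N_{i,t}.$$

A schedule is *simple* if every batch has at most one element, and $W_t(i,i)\ge1/2$ whenever $I_{i,t}\neq\emptyset$. Any schedule can be made simple: split each step into a pure mixing step, followed by local steps that read the batch one sample at a time. This changes neither the communication nor $\mathcal N$.

On a simple schedule, call $(i,t)$ *active* if its batch is nonempty, and write $I_{i,t}=\{\sigma(i,t)\}$. D-SGDA starts from $z_i^0=0$ and iterates

$$z_i^t=P_{\mathcal Z}\Big(\sum_jW_t(i,j)z_j^{t-1}-\eta_{i,t}\,g(z_i^{t-1};\xi_{\sigma(i,t)})\Big),\tag{2}$$

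where $\eta_{i,t}\ge0$, and $\eta_{i,t}=0$ at inactive pairs. Along a walk we abbreviate $\sigma_s=\sigma(X_s,s)$, $\eta_s=\eta_{X_s,s}$, and similarly for other quantities.

### 3.3 Population Risk

**Definition 2 (Population risk [1, 11]).** The weak and strong primal-dual risks of a random output $(\hat x,\hat y)$ are

$$\Delta^w=\sup_{y\in\mathcal Y}\mathbb EF(\hat x,y)-\inf_{x\in\mathcal X}\mathbb EF(x,\hat y),\qquad \Delta^s=\mathbb E\Big[\sup_{y\in\mathcal Y}F(\hat x,y)-\inf_{x\in\mathcal X}F(x,\hat y)\Big].$$

Expectations are over the data and the algorithm. Since $\Delta^w\le\Delta^s$, we prove lower bounds for $\Delta^w$ and upper bounds for $\Delta^s$.

### 3.4 Algorithmic Stability

A general algorithm keeps states $v_i^t\in\mathbb R^p$ with $v_i^0=0$. It computes

$$v_i^t=\Phi_{i,t}\big(v_1^{t-1},\dots,v_m^{t-1};\,(f(\cdot\,;\xi_\alpha))_{\alpha\in I_{i,t}}\big),\qquad \hat z=\Psi\big((v_i^t)_{i,t}\big)\in\mathcal Z .$$

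The maps are measurable and defined for all state values. An update sees the entire loss functions in its batch. The output may use all states of all agents, at no communication cost.

**Definition 3 (Pathwise stability).** Let $\Lambda\ge2$. The algorithm is *$\Lambda$-pathwise stable* if there are data-independent numbers $\kappa_{i,t}\ge1$ such that, for all $(i,t)$ and all batches $\mathbf f$ satisfying Assumption 1:

1. *Growth.* $\|\Phi_{i,t}(v;\mathbf f)-\Phi_{i,t}(v';\mathbf f)\|\le\kappa_{i,t}\sum_jW_t(i,j)\|v_j-v_j'\|$, and $\mathbb E_{i,t}\prod_{s\le t}\kappa_s^2\le\Lambda^2$.
2. *Linear perturbations.* Adding the same linear function $\langle a,\cdot\rangle$ to all losses in the batch moves $\Phi_{i,t}$ by at most $\Lambda\|a\|$, provided Assumption 1 still holds.
3. *Size.* $\|\Phi_{i,t}\|\le\Lambda$, $p\le\Lambda(d_x+d_y)$, and $\|\Psi(v)-\Psi(v')\|\le\Lambda\sum_{i,t}\|v_i^t-v_i'^t\|$. Here $d_x,d_y$ are the dimensions of $x,y$.

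A randomized algorithm must satisfy these conditions for every value of its seed. The seed is independent of the data and may also choose the schedule.

**Remark 1.** The main requirement is the first, which bounds the product of expansion factors along the walk. D-SGDA with a constant rate and $\eta^2T\le1$ is $e^2$-pathwise stable (Lemma 2). Mixing followed by an exact local proximal step of any size $\eta$ is $\max\{2,\eta\}$-pathwise stable. The definition concerns the individual updates, so stability of the final output alone does not imply it.

## 4 Theoretical Results

Section 4.1 gives the lower bound, Section 4.2 the matching algorithm, and Section 4.3 the results for constant learning rates. The proofs are in Appendices B, C and D, respectively.

### 4.1 Results on All Pathwise Stable Algorithms

**Theorem 1 (Lower bound).** Let $\mathcal X=\mathcal Y$ be the unit ball in dimension at least $(\Lambda mnT)^C$. Consider any $\Lambda$-pathwise stable algorithm whose schedule satisfies $\mathcal N\le N$ for every seed. There is a distribution on bilinear losses $f(x,y;\xi)=\langle y,M_\xi x-a\rangle$ satisfying Assumption 1 for which

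$$\Delta^w\ \ge\ \frac{c}{\sqrt N\,\log^2(\Lambda mT)}.$$

In the hard game, small risk forces the output to correlate with $A_k\cdots A_1b$, for unknown matrices $A_l$ and a vector $b$. The derivative of the output with respect to $b$ must then correlate with the whole matrix $A_k\cdots A_1$. By the chain rule, this derivative is a sum of averages over walks. Each term depends only on the samples along its walk and on the states, and the states are too small to describe the matrices.

**Remark 2.** **(i) Bound analysis.** Suppose $\Lambda$ and $T$ are polynomial in $mn$. With one sample per step, $\mathcal N\le T$, so the risk is $\widetilde\Omega(T^{-1/2})$ and there is no linear speedup. With $R$ communication rounds and arbitrary batches, $\mathcal N\le n(R+1)$. Risk $O((mn)^{-1/2})$ then requires $R+1\ge cm/\log^4(mn)$ up to constants, for every graph and every choice of weights.

**(ii) Comparison with minimization.** On the complete graph with $T\le n$, minibatch SGD has excess risk $O(1/T+1/\sqrt{mT})$ for smooth convex losses [22]. It is $2$-pathwise stable: use the states $v_i^t=x-\eta\nabla f(x;\xi_{i,t})$, with $x=P_{\mathcal X}(\frac1m\sum_jv_j^{t-1})$ and $\eta\le1$. Thus the analogue of Theorem 1 for smooth convex minimization is false.

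**(iii) The cost of a speedup.** Minibatch extragradient attains the same rate for games [23], so the stability hypothesis cannot be dropped. By Theorem 1, any method that beats $\mathcal N^{-1/2}$ by a factor $s$ in all dimensions needs $\Lambda\ge e^{c\sqrt s}/(mT)$.

### 4.2 Results on D-SGDA with Escape Learning Rates

For an active pair of a simple schedule, define the *escape probability*

$$\rho_{i,t}=\mathbb P_{i,t}\big(\text{the sample }\sigma(i,t)\text{ is not read at any step }s<t\big).$$

Put $\rho_{i,t}=0$ at inactive pairs. Agent $i$ forms the weighted average $\bar z_i^t=\Sigma_i^t/\tau_i^t$. Both quantities start at zero and are mixed along with the model:

$$\Sigma_i^t=\sum_jW_t(i,j)\Sigma_j^{t-1}+\eta_{i,t}z_i^{t-1},\qquad \tau_i^t=\sum_jW_t(i,j)\tau_j^{t-1}+\eta_{i,t}.$$

**Theorem 2 (Strong primal-dual population risk).** Under Assumption 1, run (2) on any simple schedule with $\eta_{i,t}=\rho_{i,t}/\sqrt{8\mathcal N}$.

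a. The algorithm is $2$-pathwise stable. Replacing one sample moves each $z_i^t$ by at most $\sqrt{2/\mathcal N}$.

b. Whenever $\mathcal N_{i,t}>0$, the output $\bar z_i^t$ satisfies $\Delta^s\le38\sqrt{\mathcal N}/\mathcal N_{i,t}$. At a pair maximizing $\mathcal N_{i,t}$,
$$\Delta^s\le 38/\sqrt{\mathcal N}.$$

**Remark 3.** Theorems 1 and 2 match up to logarithms on every schedule, without symmetry, connectivity or mixing assumptions. The rates discount a sample by the chance that the walker reads it again. Its total expected weight is then proportional to the probability that it is read at all, so no sample is overweighted by repeated passes.

### 4.3 Results on D-SGDA with a Constant Learning Rate

Let $W$ be symmetric, stochastic and lazy. Run $R$ rounds of $K$ steps, so that $T=KR$. Use $W_t=W$ at the first step of each round and $W_t=I$ otherwise. Each agent draws its sample uniformly at every step, all rates equal $\eta$, and the output is $\bar z=\frac1{mT}\sum_{i,t}z_i^{t-1}$. The case $K=1$ is the algorithm of [1] with equal learning rates. Define

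$$H_i=\sum_{r=0}^{R-1}W^r(i,i),\qquad H=\frac1m\sum_iH_i,\qquad \widetilde H=\Big(\frac1m\sum_i\frac1{H_i}\Big)^{-1},\qquad N_{\rm eff}=\min\Big\{T,\frac{nR}H\Big\}.$$

**Theorem 3 (Stability and tight risk).** Under Assumption 1:

a. If $\eta^2T\le1$, replacing one sample moves $\bar z$ by at most $2e^2\eta T/(mn)$ in expectation.

b. With $\eta=\sqrt{N_{\rm eff}}/T$, we have $\Delta^s\le C/\sqrt{N_{\rm eff}}$.

c. For every $\eta>0$, some problem on $[-1,1]^2$ has $\Delta^w\ge c\,\min\{T,nR/\widetilde H\}^{-1/2}$.

**Table 2.** Effective number of agents. The last column is the number of rounds needed for risk $O((mn)^{-1/2})$, with $K$ as large as desired. Entries are exact up to constants.

| Topology | $R/H$ | Rounds |
|---|---|---|
| fully connected | $\min\{R,m\}$ | $m$ |
| exponential (undirected) | $\min\{R,m\}$ | $m$ |
| grid (two-dimensional torus) | $\min\{R/\log(1+R),m\}$ | $m\log m$ |
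| ring | $\min\{\sqrt R,m\}$ | $m^2$ |
| star (edge weights $1/(2m)$) | $\min\{1+R/m,m\}$ | $m^2$ |
| disconnected | $1$ | never |

**Remark 4.** **(i) Bound analysis.** Parts b and c match when $H\asymp\widetilde H$. This holds for every vertex-transitive $W$ and for all rows of Table 2. In these cases $\mathcal N\le CN_{\rm eff}$, so ordinary D-SGDA is already optimal among pathwise stable methods, up to logarithms.

**(ii) Topology influence.** The stability bound in part a does not involve $W$. The topology enters the risk through the influence of an agent's samples on its own model, which is a sum of return probabilities. Moreover, $mH\le R+\mathrm{Kem}(W)$, where $\mathrm{Kem}(W)=\sum_{l\ge2}(1-\lambda_l(W))^{-1}$ is Kemeny's constant. Hence $T\ge mn$ and $R\ge\mathrm{Kem}(W)$ always suffice for centralized accuracy.

The upper bound extends to the heterogeneous setting of [1]. Let agent $i$ sample from $\mathcal D_i$, with population loss $F_i$ and operator $g_i$. Put $F=\frac1m\sum_iF_i$ and $g=\frac1m\sum_ig_i$.

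**Theorem 4 (Heterogeneous data).** Let Assumption 1 hold, $K=1$ and $\lambda=\lambda_2(W)<1$. Suppose $\frac1m\sum_i\|g_i(z)-g(z)\|^2\le\zeta^2$ on $\mathcal Z$. Then a suitable constant rate gives

$$\Delta^s\le C\Big(\frac1{\sqrt{N_{\rm eff}}}+\frac{\zeta}{\sqrt{(1-\lambda)T}}\Big).$$

## 5 Conclusion

Up to logarithms, the best population risk of pathwise stable decentralized minimax learning is set by the number of samples one walker reads. D-SGDA attains it on every network. Any method that is polynomially more accurate must give up pathwise stability.

**Limitations.** Theorem 1 needs polynomially large dimension, and we do not know the best power of its logarithm. It gives little information when the product of expansion factors is exponential in $T$, as it can be for gradient tracking or large-step extragradient. The upper bounds need smoothness, and the escape rates need knowledge of the schedule. We prove no lower bound for the term involving $\zeta$.

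# Appendix

## A Important Lemmas

The first lemma is the classical moment argument of Kac and Khas'minskii. For a walker started at $(i,t)$, let $\mathcal F_s$ be generated by $X_t,\dots,X_s$.

**Lemma 1.** Let $\varphi_s\ge0$ be $\mathcal F_s$-measurable, with $\mathbb E[\sum_{r\le s}\varphi_r\mid\mathcal F_s]\le\mu$ for all $s\le t$. Then $\mathbb E(\sum_s\varphi_s)^k\le k!\,\mu^k$ for every integer $k\ge1$. If $\mu<1$, then also $\mathbb E\prod_s(1+\varphi_s)\le1/(1-\mu)$.

*Proof.* Let $S_0=1$ and $S_k=\sum_{s_1\ge\dots\ge s_k}\varphi_{s_1}\cdots\varphi_{s_k}$. Conditioning the innermost sum on $\mathcal F_{s_{k-1}}$ gives $\mathbb ES_k\le\mu\,\mathbb ES_{k-1}$, so $\mathbb ES_k\le\mu^k$. Now use $(\sum\varphi_s)^k\le k!S_k$ and $\prod(1+\varphi_s)\le\sum_kS_k$. ∎

For D-SGDA on a simple schedule, set $\kappa_{i,t}=(1+4\eta_{i,t}^2)^{1/2}$. Define the *influence* of sample $\alpha$ by

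$$\gamma_{i,t}(\alpha)=\mathbb E_{i,t}\sum_{s\le t}\eta_s\mathbf 1\{\sigma_s=\alpha\}\prod_{r=s+1}^t\kappa_r.\tag{3}$$

**Lemma 2.** The update (2) satisfies the first inequality of Definition 3 with these $\kappa_{i,t}$. Replacing $\xi_\alpha$ moves $z_i^t$ by at most $2\gamma_{i,t}(\alpha)$. If $(i,t)$ is active, it moves $z_i^{t-1}$ by at most $4\gamma_{i,t}(\alpha)$.

*Proof.* Extend the update to all inputs by first projecting them onto $\mathcal Z$. At an active pair, put $w=W_t(i,i)\ge1/2$ and $\eta=\eta_{i,t}$. Monotonicity and smoothness give

$$\|w(z-z')-\eta(g(z;\xi)-g(z';\xi))\|^2\le(w^2+\eta^2)\|z-z'\|^2\le\kappa_{i,t}^2w^2\|z-z'\|^2.$$

The first claim follows from the triangle inequality, since projections are non-expansive. It is immediate at inactive pairs.

Reading the replaced sample adds at most $2\eta_{i,t}$ to the distance. By the Markov property,

$$\gamma_{i,t}(\alpha)=\eta_{i,t}\mathbf 1\{\sigma(i,t)=\alpha\}+\kappa_{i,t}\sum_jW_t(i,j)\gamma_{j,t-1}(\alpha).$$

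Induction gives the second claim. The same recursion gives $\gamma_{i,t-1}\le2\gamma_{i,t}$ at active pairs, which proves the third. ∎

A factor larger than one is unavoidable here. For $f=xy$, a descent ascent step multiplies distances by $\sqrt{1+\eta^2}$. For this reason we do not use the co-coercivity step of [1, Lemma 1].

Now start the walker at any time $t_0$ from any distribution. For active $a=(i,t)$ with $t\le t_0$, put $z_a=z_i^{t-1}$ and $w_a=\mathbb P(X_t=i)\,\eta_a$. Define

$$\tau=\sum_aw_a,\qquad w_\alpha=\sum_{a:\,\sigma(a)=\alpha}w_a,\qquad q_{\alpha\beta}=\sum_{a:\,\sigma(a)=\alpha}w_a\gamma_a(\beta).$$

**Lemma 3.** If $\tau>0$, the output $\tau^{-1}\sum_aw_az_a$ satisfies

$$\tau\Delta^s\le1+33\operatorname{tr}q+12\sqrt{\operatorname{tr}(q^2)}+3\Big(\sum_\alpha w_\alpha^2\Big)^{1/2}.$$

*Proof.* Fix $u\in\mathcal Z$ and let $\hat g_a=g(z_a;\xi_{\sigma(a)})$. At an active pair, the point being projected in (2) is a convex combination of $z_a-\eta_a\hat g_a/W_t(i,i)$ and the points $z_j^{t-1}$, $j\ne i$. Hence

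$$\|z_i^t-u\|^2\le\sum_jW_t(i,j)\|z_j^{t-1}-u\|^2-2\eta_a\langle\hat g_a,z_a-u\rangle+2\eta_a^2.\tag{4}$$

At inactive pairs this holds without the last two terms. Multiply by $\mathbb P(X_t=i)$ and sum over $i$ and $t$. The distances telescope. Since $\|u\|^2\le2$ and $\eta_a\le\gamma_a(\sigma(a))$,

$$\sum_aw_a\langle\hat g_a,z_a-u\rangle\le1+\operatorname{tr}q\qquad\text{for all }u\in\mathcal Z.$$

For $u=(x',y')$, convexity-concavity gives $F(x,y')-F(x',y)\le\langle g(z),z-u\rangle$. Let $e(z;\xi)=g(z)-g(z;\xi)$ and $e_a=e(z_a;\xi_{\sigma(a)})$. By Jensen's inequality,

$$\tau\Delta^s\le\mathbb E\sup_u\sum_aw_a\langle g(z_a),z_a-u\rangle\le1+\operatorname{tr}q+\sum_aw_a\mathbb E\langle e_a,z_a\rangle+\sqrt2\,\mathbb E\Big\|\sum_aw_ae_a\Big\|.\tag{5}$$

The map $e(\cdot\,;\xi)$ is $2$-Lipschitz with norm at most $2$, so $z\mapsto\langle e(z;\xi),z\rangle$ is $5$-Lipschitz. Take an independent copy $(\xi'_\alpha)$ of the data. Let $z_a'$ be the value of $z_a$ when $\xi_{\sigma(a)}$ is replaced by its copy. Then $z_a'$ is independent of $\xi_{\sigma(a)}$, and $\|z_a-z_a'\|\le4\gamma_a(\sigma(a))$ by Lemma 2. Thus the third term on the right of (5) is at most $20\operatorname{tr}q$.

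For the last term, let $h_\alpha=\sum_{\sigma(a)=\alpha}w_ae(z_a';\xi_\alpha)$. Then

$$\Big\|\sum_aw_ae_a-\sum_\alpha h_\alpha\Big\|\le8\operatorname{tr}q,\qquad\|h_\alpha\|\le2w_\alpha.$$

For $\beta\ne\alpha$, let $h_\alpha^\beta$ be $h_\alpha$ with $\xi_\beta$ replaced by its copy. Lemma 2 gives $\|h_\alpha-h_\alpha^\beta\|\le8q_{\alpha\beta}$. Both $h_\alpha$ and $h_\alpha^\beta$ have mean zero when only $\xi_\alpha$ is integrated out, and $h_\alpha^\beta$ does not depend on $\xi_\beta$. Therefore

$$\mathbb E\langle h_\alpha,h_\beta\rangle=\mathbb E\langle h_\alpha-h_\alpha^\beta,\,h_\beta-h_\beta^\alpha\rangle\le64\,q_{\alpha\beta}q_{\beta\alpha}.$$

It follows that $\mathbb E\|\sum_\alpha h_\alpha\|^2\le4\sum_\alpha w_\alpha^2+64\operatorname{tr}(q^2)$. Substitution into (5) finishes the proof. ∎

## B Proof of the Lower Bound

A *standard matrix* is a $d\times d$ matrix with independent $N(0,1/d)$ entries. We use three known facts.

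- **(G1)** A standard matrix $G$ satisfies $\mathbb E\|G\|\le2$ and $\mathbb P(\|G\|\ge2+r)\le e^{-dr^2/2}$ for $r\ge0$ [24].
- **(G2)** If $h$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\theta(h-\mathbb Eh)}\le e^{\theta^2L^2/2}$ for all $\theta$ [25, Thm. 5.5].
- **(G3)** If $\mathbb E_{\mathbb Q}e^{\theta Y}\le e^{\theta^2L^2/2}$ for all $\theta$, then $\mathbb E_{\mathbb P}Y\le L\sqrt{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}$ [25, Lemma 4.18].

### B.1 The Hard Games

Since $1\le\mathcal N\le mn$, we may assume $1\le N\le mn$. Put

$$B=\Lambda mT,\qquad k=\lceil12\log_2B\rceil,\qquad\delta=\frac1{6\sqrt{kN}},\qquad\beta=\frac1{2\sqrt k}.$$

Let $d=\lfloor d_x/(k+1)\rfloor$. Split $x$ and $y$ into blocks $x_0,\dots,x_k$ and $y_0,\dots,y_k$ in $\mathbb R^d$, and ignore any remaining coordinates. Then $p\le8\Lambda kd$.

Call a quantity *negligible* if it is at most $(Bn)^{C_0}/\sqrt d$ for a universal $C_0$. Note that $3^k$ is bounded by a fixed power of $B$. We choose the exponent $C$ in Theorem 1 so large that the negligible terms below sum to at most $\delta\beta/20$, and $e^{-d/2}\le\delta$.

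For a matrix, let $[\cdot]$ truncate its singular values at $3$. This is the Frobenius projection onto a convex set, so it is $1$-Lipschitz in Frobenius norm. For a vector, let $[\cdot]$ be the projection onto the ball of radius $2$.

Draw independent standard matrices $A=(A_1,\dots,A_k)$ and an independent vector $b\sim N(0,I_d/d)$. The pair $(A,b)$ specifies a game. A sample is $\xi=(\Xi_1,\dots,\Xi_k)$, where $\Xi_l=\delta A_l+G_l$ and the $G_l$ are fresh standard matrices. Its loss is

$$f(x,y;\xi)=\frac18\Big(\delta\langle y_0,x_0-\beta[b]\rangle+\sum_{l=1}^k\langle y_l,\ \delta x_l-[\Xi_l]x_{l-1}\rangle\Big).$$

The bilinear part has norm at most $1/2$ and the linear part has norm at most $1/8$, so Assumption 1 holds.

Put $b_0=b$ and $b_l=A_lb_{l-1}$. Let $\Delta^*$ be the supremum of the algorithm's weak risk over these games. From now on, expectations also average over $(A,b)$.

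### B.2 Small Risk Forces Correlation

**Lemma 4.** $40k\Delta^*\ge\delta\big(\beta/2-\mathbb E\langle b_k,\hat x_k\rangle\big)-\text{negligible}$.

*Proof.* Let $\mathcal E$ be the event that $1/2\le\|b_l\|^2\le2$ for all $0\le l\le k$. The variable $\|b_l\|^2$ is a product of $l+1$ independent $\chi^2_d/d$ variables. It has mean $1$ and variance $(1+2/d)^{l+1}-1$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le Ck^2/d$.

Let $F^\circ$ be the loss with $[\Xi_l]$ replaced by $\delta A_l$. On $\mathcal Z$ we have $|F-F^\circ|\le\omega/8$, where

$$\omega=\sum_l\mathbb E\big[(\|\Xi_l\|-3)_+\mid A\big].$$

Each $\Xi_l$ is distributed as $\sqrt{1+\delta^2}$ times a standard matrix. By (G1), $\mathbb E\omega^2\le Ck^2e^{-cd}$.

On $\mathcal E$, the point $x^*=(\beta b_l)_l$ is feasible and $F^\circ(x^*,\cdot)=0$. Define $u=(u_0,\dots,u_k)$ by $u_k=b_k$ and $u_{l-1}=A_l^\top u_l$. Then $\langle u_l,b_l\rangle=\|b_k\|^2$ for all $l$, and telescoping gives

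$$8F^\circ(x,-u)=\delta\big(\beta\|b_k\|^2-\langle b_k,x_k\rangle\big).$$

Let $(\bar x,\bar y)$ be the expected output given $(A,b)$. Since $F$ is affine in each player, $\Delta^*\ge0$, and on $\mathcal E$ we have $\Delta^*\ge F(\bar x,-u/\|u\|)-F(x^*,\bar y)$. Hence on $\mathcal E$,

$$(8\Delta^*+2\omega)\|u\|\ge\delta\big(\beta/2-\langle b_k,\bar x_k\rangle\big).\tag{6}$$

To bound $\|u\|$, condition on $b_0,\dots,b_k$. Then

$$A_l=\frac{b_lb_{l-1}^\top}{\|b_{l-1}\|^2}+A_l'\Pi_{l-1},$$

where $\Pi_{l-1}$ projects onto $b_{l-1}^\perp$ and the $A_l'$ are independent standard matrices. The vector $u_l$ is conditionally independent of $A_l'$. So on $\mathcal E$, with expectations under this conditioning,

$$\mathbb E\|u_{l-1}\|^2\le\frac{\|b_k\|^4}{\|b_{l-1}\|^2}+\mathbb E\|u_l\|^2\le8+\mathbb E\|u_l\|^2.$$

Thus $\mathbb E[\mathbf 1_{\mathcal E}\|u\|^2]\le(k+1)(2+8k)\le25k^2$.

Integrate (6) over $\mathcal E$. By Cauchy–Schwarz, the left side is at most $40k\Delta^*+10k\sqrt{\mathbb E\omega^2}$. Removing $\mathbf 1_{\mathcal E}$ from the right side costs at most $\mathbb P(\mathcal E^c)+\sqrt{\mathbb P(\mathcal E^c)}$. Both error terms are negligible. ∎

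### B.3 What One Walk Can Learn

Write $\bar A=[A_k]\cdots[A_1]$, and let $\mathcal S$ denote the matrices $\Xi$ of all $mn$ samples.

**Lemma 5.** Let $\mathcal S'$ be a fixed subcollection of $V$ samples. Let $U$ be a random element, and let $\mathbb P$ be the law of $(A,\mathcal S,U)$. Suppose $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathcal I$, where $\mathbb Q$ is the product of the law of $(A,\mathcal S)$ with some law for $U$. If $J=J(\mathcal S',U)$ is a $d\times d$ matrix with $\|J\|\le1$, then

$$\frac1d\,\mathbb E_{\mathbb P}\operatorname{tr}(\bar A^\top J)\le\big(3\delta\sqrt{\max\{V,1\}}\big)^k+\frac{3^k\sqrt{2k\mathcal I}}d.$$

*Proof.* Given $\mathcal S'$, all entries of $A$ are independent Gaussians of variance at most $1/d$. The posterior mean $\mathbb E[A_l\mid\mathcal S']$ is distributed as $(\delta^2V/(1+\delta^2V))^{1/2}$ times a standard matrix. Put $E_l=\mathbb E[[A_l]\mid\mathcal S']$. These matrices are independent over $l$, and (G1) gives

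$$\mathbb E\|E_l\|\le2\delta\sqrt V+\mathbb E(\|A_l\|-3)_+\le2\delta\sqrt V+e^{-d/2}\le3\delta\sqrt{\max\{V,1\}}.$$

Let $h=\frac1d\operatorname{tr}(\bar A^\top J)$ and $\bar h=\frac1d\operatorname{tr}((E_k\cdots E_1)^\top J)$. Then $|\bar h|\le\prod_l\|E_l\|$, and this bound does not involve $U$. So $\mathbb E_{\mathbb P}\bar h$ is at most the first term claimed.

Under $\mathbb Q$, conditioning on $U$ does not change the posterior of $A$. Hence $\bar h=\mathbb E_{\mathbb Q}[h\mid\mathcal S',U]$. For fixed $J$, the bound $\|J\|_F\le\sqrt d$ gives

$$|h(A)-h(A')|\le\frac{3^{k-1}}{\sqrt d}\sum_l\|A_l-A_l'\|_F.$$

So $h$ is $(3^k\sqrt k/d)$-Lipschitz in the standardized posterior entries. Apply (G2) conditionally on $(\mathcal S',U)$ under $\mathbb Q$, and then (G3) to $Y=h-\bar h$. This gives the second term. ∎

### B.4 Stable Algorithms Have Small Correlation

**Lemma 6.** $\mathbb E\langle b_k,\hat x_k\rangle\le\beta/4$.

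*Proof.* It suffices to fix the seed.

*Step 1: add noise.* Let $\nu=\beta/(20B^2)$. Consider the auxiliary run

$$\tilde v_i^0=0,\qquad\tilde v_i^t=\Phi_{i,t}(\tilde v^{t-1};\cdot)+\nu\theta_i^t,$$

with the same batches and independent $\theta_i^t\sim N(0,I_p/p)$. Let $\tilde x$ be its primal output. Unrolling the growth condition gives $\mathbb E_\theta\|\tilde v_i^t-v_i^t\|\le\nu T\Lambda$ for every dataset. Hence $\mathbb E_\theta\|\tilde x-\hat x\|\le\nu mT^2\Lambda^2\le\beta/20$.

Also, $b_k=\bar Ab$ outside an event of probability at most $ke^{-d/2}$. Since $\mathbb E\|b_k\|^2=1$ and $\|\bar A\|\le3^k$, Cauchy–Schwarz yields

$$\mathbb E\langle b_k,\hat x_k\rangle\le\mathbb E\langle\bar Ab,\tilde x_k\rangle+\beta/20+\text{negligible}.\tag{7}$$

Let $U=(b,(\tilde v_i^t)_{i,t})$. Under $\mathbb Q$, let $b$ keep its law and let the states be the pure noise $\nu\theta_i^t$, all independent of $(A,\mathcal S)$. Under $\mathbb P$, the vector $b$ is independent of $(A,\mathcal S)$, and each state is this noise shifted by a vector of norm at most $\Lambda$. The chain rule for relative entropy gives

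$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathcal I:=\frac{mTp\Lambda^2}{2\nu^2}\le B^{C_1}d$$

for a universal $C_1$. So the second term of Lemma 5 is negligible.

*Step 2: differentiate.* Fix $(A,\mathcal S,\theta)$, which is independent of $b$. Changing $b$ to $b'$ adds to all losses the same linear function, of norm at most $\|b-b'\|$. By Definition 3, $\tilde x_k$ is a bounded Lipschitz function of $b$. Gaussian integration by parts gives

$$\mathbb E\langle\bar Ab,\tilde x_k\rangle=\frac1d\,\mathbb E\operatorname{tr}\big(\bar A^\top\partial_b\tilde x_k\big).\tag{8}$$

For fixed $\mathcal S$, regard $\Phi_{i,t}$ as a Lipschitz function of $(b,v)$. Given $(A,\mathcal S)$, the vector $U$ has a density. By Rademacher's theorem, almost surely every $\Phi_{i,t}$ and $\Psi$ is differentiable at the point where it is evaluated, so the chain rule applies. Set derivatives to zero where they do not exist. Then

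$$\|\partial_{v_j}\Phi_{i,t}\|\le\kappa_{i,t}W_t(i,j),\qquad\|\partial_b\Phi_{i,t}\|\le\Lambda,\qquad\|\partial_{v_i^t}\Psi\|\le\Lambda.$$

The derivatives of $\Phi_{i,t}$ are functions of $U$ and the samples in $I_{i,t}$. Those of $\Psi$ are functions of $U$.

Expand the recursion

$$\partial_b\tilde v_i^t=\partial_b\Phi_{i,t}+\sum_j\partial_{v_j}\Phi_{i,t}\;\partial_b\tilde v_j^{t-1}$$

as a sum over paths, and divide each nonzero factor by its bound above. The weights $W_t(i,j)$ multiply to the probability of the path. This gives

$$\partial_b\tilde x_k=\Lambda^2\sum_{i,t}\sum_{s\le t}\mathbb E_{i,t}\Big[\Big(\prod_{r=s+1}^t\kappa_r\Big)J_{s,t}(X_t,\dots,X_s)\Big].\tag{9}$$

For each fixed path, $\|J_{s,t}\|\le1$, and $J_{s,t}$ is a function of $U$ and of the samples read on that path.

*Step 3: average over walks.* Let $V$ be the number of distinct samples read by the walker from $(i,t)$, and let $\varphi_s$ count those that are new to it at step $s$. The samples that are new at steps $r\le s$ are distinct samples read by the walk restarted at $(X_s,s)$. So Lemma 1 applies with $\mu=N$, and

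$$\mathbb E_{i,t}\max\{V,1\}^k\le1+k!N^k\le(kN)^k.$$

By Cauchy–Schwarz and the growth condition,

$$\mathbb E_{i,t}\Big[\Big(\prod_{r\le t}\kappa_r\Big)\big(3\delta\sqrt{\max\{V,1\}}\big)^k\Big]\le\Lambda(9\delta^2kN)^{k/2}=\Lambda2^{-k}.$$

Insert (9) into (8) and apply Lemma 5 to each fixed path. Since $mT^2\Lambda^3\le B^3\le2^{k/4}$ and $k\ge12$,

$$\mathbb E\langle\bar Ab,\tilde x_k\rangle\le2^{-3k/4}+\text{negligible}\le\beta/20+\text{negligible}.$$

Together with (7), this proves the lemma. ∎

*Proof of Theorem 1.* Lemmas 4 and 6 give $40k\Delta^*\ge\delta\beta/5$. Hence $\Delta^*\ge1/(2400\,k^2\sqrt N)$, and some game has at least half this risk. ∎

## C Proof for Escape Learning Rates

*Proof of Theorem 2.* Put $\eta=1/\sqrt{8\mathcal N}$. If the walker reads $\alpha$, there is exactly one smallest step $s$ at which it does so. The Markov property therefore gives, for every starting pair,

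$$\mathbb E_{i,t}\sum_{s\le t}\rho_s\mathbf 1\{\sigma_s=\alpha\}=\mathbb P_{i,t}(\alpha\text{ is read})\le1,\qquad\mathbb E_{i,t}\sum_{s\le t}\rho_s=\mathcal N_{i,t}.\tag{10}$$

Apply Lemma 1 to $\varphi_s=4\eta_s^2\le4\eta^2\rho_s$, with $\mu=4\eta^2\mathcal N=1/2$. This gives $\mathbb E_{i,t}\prod_s\kappa_s^2\le2$, which together with Lemma 2 proves the growth condition. The other conditions hold because $\eta_{i,t}\le1$, the states lie in $\mathcal Z$, and the output is a convex combination of states with data-independent weights. As before, inputs outside $\mathcal Z$ are first projected.

Next apply Lemma 1 to $\varphi_s=\eta_s\mathbf 1\{\sigma_s=\alpha\}$, with $\mu=\eta$. This gives $\mathbb E_{i,t}(\sum_s\varphi_s)^2\le2\eta^2$. By Cauchy–Schwarz in (3), $\gamma_{i,t}(\alpha)\le2\eta$ for all $i,t,\alpha$. Lemma 2 now proves part a.

For part b, start the walker at $(i,t)$. Unrolling the two running sums shows that $\bar z_i^t$ is the output of Lemma 3. By (10), $\tau=\eta\mathcal N_{i,t}$ and $w_\alpha\le\eta$. Also $q_{\alpha\beta}\le2\eta w_\alpha$. Therefore

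$$\operatorname{tr}q\le2\eta\tau\le\tfrac14,\qquad\sqrt{\operatorname{tr}(q^2)}\le2\eta\tau\le\tfrac14,\qquad\sum_\alpha w_\alpha^2\le\eta\tau\le\tfrac18.$$

Lemma 3 gives $\tau\Delta^s\le13.4$, and $13.4\sqrt8<38$. ∎

## D Proofs for a Constant Learning Rate

Start the walker at time $T$ from the uniform distribution. Every $X_t$ is then uniform, and the walker stays at one agent throughout each round. In Lemma 3, $\tau=\eta T$ and the output is $\bar z$.

### D.1 Proof of Stability and Strong Population Risk

*Proof of Theorem 3a and 3b.* Let $\eta^2T\le1$, so that $\prod_s\kappa_s\le e^2$. Fix the sampling indices, and let $\ell_\alpha$ be the number of times the walker reads $\alpha$. By (3), $\frac1m\sum_i\gamma_{i,t}(\alpha)\le e^2\eta\,\mathbb E\ell_\alpha$. Averaged over the indices, $\mathbb E\ell_\alpha$ equals $T/(mn)$. Lemma 2 proves part a.

With the indices still fixed, the Markov property gives

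$$0\le q_{\alpha\beta}\le e^2\eta^2\,\mathbb E[\ell_\alpha\ell_\beta],\qquad w_\alpha=\eta\,\mathbb E\ell_\alpha.$$

The matrix $(\mathbb E[\ell_\alpha\ell_\beta])$ is positive semidefinite, so its Frobenius norm is at most its trace $Q=\sum_{s,t}\mathbb P(\sigma_s=\sigma_t)$. Hence $\operatorname{tr}q$ and $\sqrt{\operatorname{tr}(q^2)}$ are at most $e^2\eta^2Q$, and $\sum_\alpha w_\alpha^2\le\eta^2Q$.

If steps $s$ and $t$ are $r$ rounds apart, then $\mathbb P(X_s=X_t)=\operatorname{tr}(W^r)/m$. Averaging over the indices,

$$\mathbb EQ=T+\frac2n\sum_{s<t}\mathbb P(X_s=X_t)\le T+\frac{2TKH}n\le\frac{3T^2}{N_{\rm eff}}.$$

Lemma 3 and the inequality $\eta\sqrt Q\le1+\eta^2Q$ now give

$$\Delta^s\le C\Big(\frac1{\eta T}+\frac{\eta T}{N_{\rm eff}}\Big).\tag{11}$$

The choice $\eta=\sqrt{N_{\rm eff}}/T$ satisfies $\eta^2T\le1$ and proves part b. ∎

### D.2 Proof of the Matching Lower Bound

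*Proof of Theorem 3c.* Let $V\ge1$ be the number of distinct samples read by the walker. Its $R$ locations form a stationary Markov chain with transition matrix $W$. Extend this chain to length $2R$. The expected number of visits to $i$ is $2R/m$. It is also at least $H_i$ times the probability that $i$ is among the first $R$ locations. Summing over $i$, the expected number of agents visited is at most $2R/\widetilde H$. Thus

$$\mathbb EV\le\min\{T,2nR/\widetilde H\}.$$

Put $\varepsilon=1/(10\sqrt{\mathbb EV})$. We show that some problem has $\Delta^w\ge\varepsilon/256$.

*Case $\eta>\varepsilon/2$.* Take $f=\xi x$, where $\xi=\pm1$ and $\mathbb P(\xi=-1)=1/4$. A step that reads $\xi=-1$ ends with $x_i^t+1\ge\min\{\eta,2\}$. Since $x_i^t+1\ge0$ always and $x_i^0=0$,

$$\Delta^w=\tfrac12\mathbb E(\bar x+1)\ge\tfrac18\min\{\eta,2\}\ge\varepsilon/16.$$

*Case $\eta\le\varepsilon/2$.* Take

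$$f=\tfrac\varepsilon4(x-\tfrac12)^2-\tfrac\varepsilon4y^2+\tfrac12\xi xy,$$

where $\xi\in\{-1,1\}$ has mean $+\varepsilon$ or $-\varepsilon$. In complex notation $z=x+\mathrm iy$, we have $g(z;\xi)=\frac12((\varepsilon-\mathrm i\xi)z-\varepsilon/2)$. Assumption 1 holds. The two saddle points are $z_\pm^*=(1\pm\mathrm i)/4$, at distance $1/2$ from each other.

For a pair $(i,t)$ with sample $\xi$, put $h=\eta/(2W_t(i,i))\le\varepsilon/2$ and

$$U_{i,t}(z)=(1-h\varepsilon+\mathrm ih\xi)z+h\varepsilon/2.$$

Since $|1-h\varepsilon+\mathrm ih\xi|^2\le1-h\varepsilon$, this affine map preserves the unit disc. By induction the projection never acts, and

$$z_i^t=W_t(i,i)\,U_{i,t}(z_i^{t-1})+\sum_{j\ne i}W_t(i,j)z_j^{t-1}.$$

Along a walk, set $Y_0=0$. Set $Y_t=U_{X_t,t}(Y_{t-1})$ if $X_{t-1}=X_t$, and $Y_t=Y_{t-1}$ otherwise. Because the maps are affine, $z_i^t=\mathbb E_{i,t}Y_t$. So $\bar z$ is the average over walks of $\bar Y=\frac1T\sum_tY_{t-1}$.

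For a fixed walk and fixed indices, $|\bar Y|\le1$ and $\bar Y$ depends on at most $V$ samples. The two sample laws have relative entropy $\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$. By Pinsker's inequality, the two expectations of $\bar Y$ differ by at most $\varepsilon\sqrt{6V}$. Averaging over walks and indices,

$$|\mathbb E_+\bar z-\mathbb E_-\bar z|\le\sqrt6/10<1/4.$$

For one of the two laws, therefore, $|\mathbb E\bar z-z^*|\ge1/8$. For that law,

$$\Delta^w\ge\mathbb E[F(\bar x,y^*)-F(x^*,\bar y)]=\tfrac\varepsilon4\mathbb E|\bar z-z^*|^2\ge\varepsilon/256.\qquad∎$$

### D.3 Proof for Heterogeneous Data

*Proof of Theorem 4.* Let $\eta^2T\le1$. Write $z^t=(x^t,y^t)=\frac1m\sum_iz_i^t$ and $D_t^2=\frac1m\sum_i\|z_i^t-z^t\|^2$.

In deriving (4) we dropped the variance of a convex combination. That variance is at least

$$W(i,i)\sum_{j\ne i}W(i,j)\Big\|z_i^{t-1}-\frac{\eta\hat g_a}{W(i,i)}-z_j^{t-1}\Big\|^2\ge\frac14\sum_jW(i,j)\|z_i^{t-1}-z_j^{t-1}\|^2-\eta^2.$$

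Its average over $i$ is at least $\frac{1-\lambda}2D_{t-1}^2-\eta^2$. Keep this term, and use $e(z;\xi)=g_i(z)-g(z;\xi)$ for the samples of agent $i$. The bound on the right side of (5) used only that the samples are independent and that these errors are centered. The proof of (11) therefore gives

$$\mathbb E\Big[\sup_u\frac1{mT}\sum_i\sum_{t=0}^{T-1}\langle g_i(z_i^t),z_i^t-u\rangle+\frac{1-\lambda}{4\eta T}\sum_{t=0}^{T-1}D_t^2\Big]\le C\Big(\frac1{\eta T}+\frac{\eta T}{N_{\rm eff}}\Big).$$

For $u=(x',y')$, convexity-concavity implies

$$\begin{aligned}\langle g_i(z_i^t),z_i^t-u\rangle&\ge F_i(x_i^t,y')-F_i(x',y_i^t)\\&\ge F_i(x^t,y')-F_i(x',y^t)+\langle\nabla_xF_i(x^t,y'),x_i^t-x^t\rangle-\langle\nabla_yF_i(x',y^t),y_i^t-y^t\rangle.\end{aligned}$$

Average over $i$. The deviations $z_i^t-z^t$ sum to zero, so we may subtract the gradients of $F$ inside the inner products. By Cauchy–Schwarz, the average is at least $F(x^t,y')-F(x',y^t)-\sqrt2\zeta D_t$. Finally,

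$$\sqrt2\zeta D_t-\frac{1-\lambda}{4\eta}D_t^2\le\frac{2\eta\zeta^2}{1-\lambda}.$$

Hence (11) holds with the extra term $2\eta\zeta^2/(1-\lambda)$. Take $\eta=\min\{\sqrt{N_{\rm eff}}/T,\ \zeta^{-1}\sqrt{(1-\lambda)/T}\}$. ∎

### D.4 Derivation of Table 2

A symmetric lazy matrix has nonnegative eigenvalues. Therefore $H_i\ge\max\{1,R/m\}$, and

$$H\asymp\frac1m\sum_l\min\Big\{R,\frac1{1-\lambda_l}\Big\}.$$

For the first four rows we use the lazy simple random walk.

- *Fully connected.* All nonzero gaps $1-\lambda_l$ are of order one, so $H\asymp1+R/m$.
- *Exponential.* Let $m=2^q$, with steps $\pm2^j$ for $0\le j<q$. Then $1-\lambda_l=\frac1{2q}\sum_j(1-\cos(2\pi l2^j/m))\ge G(l)/(2q)$, where $G(l)$ counts changes between consecutive binary digits of $l/m$ after the binary point. For uniform $l$, $G$ is $\mathrm{Binomial}(q,1/2)$, so $\mathbb E[G^{-1}\mathbf 1_{G\ge1}]\le4/q$. Hence $\mathrm{Kem}(W)\le8m$ and $H\asymp1+R/m$.
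- *Torus.* The gaps are of order $\|l\|^2/m$ for $l\in\mathbb Z^2$ with $\|l\|_\infty\le\sqrt m/2$. So $H\asymp\log(1+R)+R/m$.
- *Ring.* The gaps are of order $(l/m)^2$ for $|l|\le m/2$. So $H\asymp\sqrt R+R/m$.
- *Star.* The nonzero gaps are $1/(2m)$, with multiplicity $m-2$, and $1/2$. So $H\asymp\min\{R,m\}+R/m$. Every leaf has $H_i\asymp H$, and the center has $mH_i\ge R\ge H$. Thus $\widetilde H\asymp H$.
- *Disconnected.* Here $W=I$ and $H=R$.

For vertex-transitive $W$, all $H_i$ are equal, and the expected number of agents visited does not depend on the start. It is at most $2R/H$ by D.2. For the star, the same counting applied to the leaves gives at most $1+CR/H$ agents from any start. In both cases $\mathcal N\le CN_{\rm eff}$, as used in Remark 4.
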